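# A THRESHOLD FOR SUPERLINEAR CONVERGENCE OF NEWTON'S METHOD WITHOUT SMOOTHING STEP FOR PENALIZED POINTWISE BOUNDS

Claude

*Autonomous unpublished manuscript*

**Abstract.** If a pointwise bound on a scalar control in $L^2$ is treated by a smooth penalty function $\psi$, the objective is not twice Fréchet differentiable, and Newton's method is usually supplemented by a smoothing step. We ask for which $\psi$ this step is needed. We consider convex problems with fixed penalty parameters and quadratic control cost of weight $\beta$. The remaining terms have compact second derivatives, and $\psi''$ is Lipschitz and of bounded variation. If $\beta$ exceeds an explicit number $\beta^*(\psi)$, the unmodified Newton method converges locally r-superlinearly in $L^2$. Otherwise there are data for which no fixed number of steps is locally contractive. For Gfrerer's logarithmic-quadratic penalty function we have $\beta^*=0$. Here we determine the worst-case number of steps for a given local error reduction up to an additive constant, provided that the slack at the solution attains a certain critical value. Finally, we consider an elliptic problem with control, state and gradient constraints in two or three dimensions. For bounded initial errors, Newton's method with an Armijo constant below $1/2$ converges q-superlinearly if $\beta>\beta^*$, and need not even converge r-superlinearly if $\beta<\beta^*$.

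**Key words.** Pointwise constraints, generalized penalty methods, Newton method, smoothing step, norm gap.

**AMS subject classifications.** 49M15, 65K05, 90C48

## 1. Introduction

This paper is concerned with Newton's method for

$$(P)\qquad \min_{u\in L^2(\Omega)} J(u):=\int_\Omega \pi(x,u(x))\,dx+R(u),$$

where $\Omega\subset\mathbb R^d$ is a bounded domain. The norm of $L^2(\Omega)$ is written $\|\cdot\|$, and primes denote derivatives with respect to the scalar argument. With constants $0<\beta\le L$, we always suppose:

**(A1)** $\pi(x,t)$ is measurable in $x$ and twice differentiable in $t$, with $\pi(\cdot,0)\in L^1(\Omega)$ and $\pi'(\cdot,0)\in L^2(\Omega)$. Further, $\beta\le\pi''\le L$, and $\pi''(x,\cdot)$ is Lipschitz with modulus $L$.

**(A2)** $R$ is convex and twice continuously differentiable on $L^2(\Omega)$. Each operator $D^2R(u)$ is compact and has norm at most $L$.

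Then (P) has a unique solution $\bar u$. The second Gâteaux derivative $D^2J(u)=\pi''(\cdot,u)+D^2R(u)$ lies between $\beta I$ and $2LI$. Our main example is the subproblem of the generalized penalty method of Gfrerer [3] for his model problem.

**Example 1** Let $\Omega$ have a Lipschitz boundary, let $G=(-\Delta)^{-1}:H^{-1}(\Omega)\to H^1_0(\Omega)$, and let $y_d,u_d,\varphi_u,\varphi_y,\varphi_g\in L^2(\Omega)$. We penalize the constraints $u\le\varphi_u$, $Gu\le\varphi_y$ and $|\nabla Gu|\le\varphi_g$ in a tracking problem. This gives (P) with

$$\pi(x,t)=\tfrac\beta2(t-u_d(x))^2+\psi(t-\varphi_u(x)),$$

$$R(u)=\tfrac12\|Gu-y_d\|^2+\int_\Omega\Big(\psi_y(Gu-\varphi_y)+\psi_g\big(\sqrt{1+|\nabla Gu|^2}-\sqrt{1+\varphi_g^2}\,\big)\Big)dx .$$

For $\psi_y$ and $\psi_g$ we take logarithmic-quadratic functions

$$\psi_{(\kappa,\epsilon)}(t)=\begin{cases}-\kappa\ln(-t),&t\le-\epsilon,\\ \kappa\big(-\ln\epsilon+\frac{t+\epsilon}{\epsilon}+\frac{(t+\epsilon)^2}{2\epsilon^2}\big),&t>-\epsilon,\end{cases}\tag{1.1}$$

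with arbitrary positive parameters. For $\psi$ we admit every convex increasing $C^2$ function such that $\psi''$ is Lipschitz and of bounded variation on $\mathbb R$. This includes (1.1).

By [3, Section 5], $R$ is twice continuously differentiable, and

$$D^2R(u)h=G\big(b_u\,Gh-\operatorname{div}(B_u\nabla Gh)\big)\tag{1.2}$$

with coefficients $b_u,B_u$ bounded in $L^\infty$ independently of $u$. Hence (A1) and (A2) hold. We write $c:=\bar u-\varphi_u$.

Let $\bar u+T(e)$ be the result of one full Newton step from $\bar u+e$. The worst local error reduction achieved by $k$ steps is

$$Q_k:=\limsup_{\|e\|\to0}\frac{\|T^k(e)\|}{\|e\|}.$$

The usual proof of superlinear convergence establishes $Q_1=0$, and this is false when the control is penalized. For this reason a smoothed Newton step is introduced in [3]. It is remarked there that individual sequences of ordinary Newton iterates might still converge superlinearly, while the reported ordinary steps look linearly convergent.

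We ask for which penalty functions the smoothing step is needed, and how many ordinary steps it replaces. The answer depends on the number

$$\beta^*(\psi):=\sup_{a<b}\Big(\frac{\psi'(b)-\psi'(a)}{b-a}-\psi''(a)-\psi''(b)\Big).\tag{1.3}$$

For Example 1 we prove the following.

1. If $\beta>\beta^*(\psi)$, then $Q_k\le(C/k)^k$. If $\beta\le\beta^*(\psi)$, then for suitable $u_d$ we have $Q_k\ge1$ for all $k$.
2. For (1.1) we have $\beta^*=0$. If $\nu:=\epsilon\sqrt{\beta/\kappa}\le\frac12$ and $k\ge3$, then $e^{-3\nu2^k}\le Q_k\le2e^{-\nu2^k/5}$. The lower bound requires that $\sqrt{\kappa/\beta}$ belong to the essential range of $\varphi_u-\bar u$.
3. Let $d\in\{2,3\}$, and use an Armijo line search with constant below $\frac12$. If $\beta>\beta^*(\psi)$, every start with bounded error leads to q-superlinear convergence. If $\beta<\beta^*(\psi)$, there are data and starts with bounded error for which convergence is not r-superlinear.

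No constraint qualification is used. The penalty parameters are fixed, and the neighborhoods of $\bar u$ may depend on them. Mixed control-state constraints are not treated.

Smoothing steps go back to Kelley and Sachs [9]. They are used for interior point methods in [14], [15], for semismooth equations in [13], and as lifting steps for quadratic penalties in [6]. They can be avoided by a reformulation in which the pointwise nonlinearity acts only on a smoother variable [5], [11], but this changes the iteration. Recent superlinear convergence results in Hilbert space, such as [1], [10], assume semismoothness, which again yields a one-step estimate. We know of no earlier superlinear convergence result for the unmodified method applied to (P) when $Q_1>0$.

In one dimension it is classical that cycles of period two are the obstruction to global convergence, see Coppel [2] and Kahan [8]. Thorlund-Petersen [12] characterized the increasing functions for which Newton's method converges for all starts and right-hand sides, and showed that sums of increasing convex and concave functions qualify. The scalar criterion behind (1.3) is thus not new. Our contribution is that it governs *local* convergence in $L^2$, together with the resulting rates.

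In section 2 we reduce the computation of $Q_k$ to scalar iterations. The threshold is derived in section 3, and the function (1.1) is treated in section 4. Section 5 deals with the line search.

## 2. Reduction to scalar Newton iterations

Put $K:=L/\beta$, $\mu(t):=\min\{|t|,t^2\}$ and

$$f_x(t):=\pi'(x,\bar u(x)+t)-\pi'(x,\bar u(x)),\qquad N_x(t):=t-\frac{f_x(t)}{f_x'(t)}.$$

Thus $N_x$ is the Newton map of a scalar equation with root $0$. We have

$$f_x'(t)N_x(t)=\int_0^t\big(f_x'(t)-f_x'(\tau)\big)d\tau=\int_0^t\tau f_x''(\tau)\,d\tau,\qquad |N_x(t)|\le K\mu(t).\tag{2.1}$$

For $e\in L^2(\Omega)$ let $N(e)$ be the function $x\mapsto N_x(e(x))$, and define $f(e)$ and $f'(e)$ likewise. With $u=\bar u+e$, Newton's equation becomes

$$\big(f'(e)+D^2R(u)\big)T(e)=f'(e)N(e)+r(e),\tag{2.2}$$

where $r(e):=D^2R(u)e-DR(u)+DR(\bar u)$. By (A2), $\|r(e)\|\le2L\|e\|$ and $\|r(e)\|=o(\|e\|)$. Consequently

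$$\|T(e)\|\le K^2\|\mu(e)\|+\beta^{-1}\|r(e)\|\le(K^2+2K)\|e\|.\tag{2.3}$$

The next lemma uses compactness in a way familiar from quasi-Newton methods in Hilbert space, see e.g. [4].

**LEMMA 2.1.** *We have $\|T(e)-N(e)\|=o(\|e\|)$ as $\|e\|\to0$.*

*Proof.* Subtracting $(f'(e)+D^2R(u))N(e)$ from both sides of (2.2) gives

$$\beta\|T(e)-N(e)\|\le\|r(e)\|+\|D^2R(u)N(e)\|.$$

By (2.1), the functions $N(e)/\|e\|$ are bounded in $L^2$ and have $L^1$ norm at most $K\|e\|$. Hence they tend weakly to $0$ in $L^2$. Since $D^2R(\bar u)$ is compact and $D^2R(u)\to D^2R(\bar u)$ in norm, the last term is $o(\|e\|)$. □

For $\eta\ge0$ we call $t_0,\dots,t_k$ an *$\eta$-orbit* of $N_x$ if $t_0\ne0$ and $|t_{i+1}-N_x(t_i)|\le\eta|t_0|$ for $0\le i<k$. Such an orbit satisfies

$$|t_k|\le K^k\big(|t_i|+k\eta|t_0|\big),\qquad 0\le i\le k.\tag{2.4}$$

Define

$$\rho_k(\eta):=\operatorname*{ess\,sup}_{x\in\Omega}\ \sup\big\{|t_k|/|t_0|:\ t_0,\dots,t_k\text{ is an $\eta$-orbit of }N_x\big\}.$$

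By continuity, the inner supremum can be taken over countably many starts and perturbations, so it is measurable. Note that $t_0$ is not required to be small.

**THEOREM 2.2.** *Under (A1) and (A2) we have, for every $k$,*

$$\rho_k(0)\le Q_k\le\lim_{\eta\downarrow0}\rho_k(\eta).$$

*In particular, $Q_k=\rho_k(0)$ if $k=1$ or if the maps $N_x$ have a common Lipschitz modulus.*

*Proof.* Let $e_i=T^i(e_0)$ and $v=\sum_{i<k}|e_{i+1}-N(e_i)|$. By (2.3) and Lemma 2.1, $\|v\|=o(\|e_0\|)$. Fix $\eta>0$. At almost all points where $v\le\eta|e_0|$ we have $|e_k|\le\rho_k(\eta)|e_0|$. At the other points,

$$|e_k|\le K^k(|e_0|+v)\le K^k(1+\eta^{-1})v.$$

Thus $\|e_k\|\le\rho_k(\eta)\|e_0\|+o(\|e_0\|)$, which proves the upper bound.

Now let $0\le\rho<\rho_k(0)$. There are a rational $t\neq0$ and a set of positive measure on which $|N_x^k(t)|>\rho|t|$. Take $e_0=t\,1_A$, where $A$ is a subset of this set and $0<|A|\to0$. Almost everywhere we have

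$$|N_x'(s)|=|f_x(s)f_x''(s)|/f_x'(s)^2\le K^2|s|.$$

Together with (2.1), this yields a constant $C$, independent of $x$, such that $|N_x(s')-N_x(s)|\le C|s'-s|$ for $|s|\le K^k|t|$ and all $s'\in\mathbb R$. Hence

$$\|e_{i+1}-N^{i+1}(e_0)\|\le\|v\|+C\|e_i-N^i(e_0)\|,\qquad i<k.$$

It follows that $\|e_k-N^k(e_0)\|=o(\|e_0\|)$, and so $Q_k\ge\rho$. In the two special cases we have $\rho_k(\eta)\le\rho_k(0)+O(\eta)$. □

**COROLLARY 2.3.** *If $Q_k^{1/k}\to0$, then there is some $\delta>0$ such that*

$$\lim_{n\to\infty}\ \sup_{\|e\|\le\delta}\|T^n(e)\|^{1/n}=0 .$$

*Proof.* Choose $k$ with $Q_k<1$. On some ball around $0$, the map $T^k$ reduces norms by a fixed factor. By (2.3), $T^n\to0$ uniformly on this ball. Using (2.3) once more, the upper limit in question is at most $Q_l^{1/l}$ for every $l$. □

## 3. The threshold

We introduce the following condition.

**(A3)** The total variation of $\pi''(x,\cdot)$ is at most $L$, and there is some $\lambda\in(0,1)$ such that for all $x$ and all $a<b$,

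$$\pi'(x,b)-\pi'(x,a)\le\lambda\big(\pi''(x,a)+\pi''(x,b)\big)(b-a).$$

The inequality excludes cycles of period two in a uniform way. We need a quantitative form of the scalar convergence theorem which allows variable step sizes.

**LEMMA 3.1.** *Let (A3) hold and let $0<\underline\sigma\le1$. There are $C_0\ge1$ and $\vartheta\in(0,1)$, depending only on $K,\lambda,\underline\sigma$, such that every finite or infinite sequence with*

$$t_{i+1}=t_i-\sigma_if_x(t_i)/f_x'(t_i),\qquad\sigma_i\in[\underline\sigma,\lambda^{-1/2}],$$

*satisfies $|t_l|\le C_0\vartheta^{l-i}|t_i|$ for $l\ge i$.*

*Proof.* We may assume that $i=0$ and that no term vanishes. Put $h=f_x/f_x'$, so that $K^{-1}\le h(t)/t\le K$. A step which preserves the sign multiplies the modulus by at most $1-\underline\sigma/K$. A step which changes the sign multiplies it by at most $K_1:=K\lambda^{-1/2}$.

Suppose that a term $a<0$ is followed by a run of positive terms ending with $b$, and then by a term $a'<0$. The run is decreasing, so $|h(a)|\ge\sqrt\lambda(b-a)>\lambda(b-a)$. By (A3),

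$$f_x'(a)|h(a)|+f_x'(b)h(b)=f_x(b)-f_x(a)\le\lambda\big(f_x'(a)+f_x'(b)\big)(b-a).$$

Hence $h(b)\le\lambda(b-a)$, and

$$|a'|\le\sqrt\lambda(b-a)-b\le\sqrt\lambda\,|a|.$$

The same argument applies with the signs reversed.

Thus, within the subsequence of terms of either sign, each modulus is at most $\omega:=\max\{\sqrt\lambda,1-\underline\sigma/K\}$ times the preceding one. In particular, no modulus exceeds $K_1$ times an earlier one. At least $(l+1)/2$ of the terms $t_0,\dots,t_l$ have the same sign. Comparing $t_0$ with the first of these and $t_l$ with the last, we obtain $|t_l|\le K_1^2\omega^{(l-1)/2}|t_0|$. □

**THEOREM 3.2.** *Under (A1)–(A3) there is a constant $C$, depending only on $K$ and $\lambda$, such that $Q_k\le(C/k)^k$ for all $k$. In particular, the full step Newton method converges r-superlinearly, uniformly on an $L^2$-neighborhood of $\bar u$.*

*Proof.* Fix $k$ and $\varepsilon>0$, and consider an $\eta$-orbit with $|t_k|\ge\varepsilon|t_0|$. For small $\eta$, (2.4) gives $|t_i|\ge\frac12\varepsilon K^{-k}|t_0|$ for all $i$. Hence

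$$|t_{i+1}-N_x(t_i)|\le\eta'|t_i|,\qquad\eta':=2K^k\eta/\varepsilon.$$

The orbit is therefore a Newton sequence with step sizes satisfying $|\sigma_i-1|\le K\eta'$. For small $\eta$, Lemma 3.1 applies with $\underline\sigma=\frac12$. By (2.1),

$$\frac{|t_{i+1}|}{|t_i|}\le\eta'+\frac1\beta\int_{|\tau|\le|t_i|}\frac{|\tau|}{|t_i|}\,|f_x''(\tau)|\,d\tau .$$

For fixed $\tau$, consider the indices $i<k$ with $|t_i|\ge|\tau|$, and let $l$ be the largest. Each of them satisfies $|\tau|/|t_i|\le|t_l|/|t_i|\le C_0\vartheta^{l-i}$. Since $\int|f_x''|\le L$, summation gives

$$\sum_{i<k}\frac{|t_{i+1}|}{|t_i|}\le k\eta'+C,\qquad C:=\frac{KC_0}{1-\vartheta}.$$

As in the analysis of conjugate gradients in [16], we apply the inequality between the arithmetic and geometric means. It yields $\rho_k(\eta)\le\max\{\varepsilon,(\eta'+C/k)^k\}$. Let $\eta\to0$ and then $\varepsilon\to0$, and use Theorem 2.2 and Corollary 2.3. □

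The mean of a nonnegative monotone function over an interval is at most the sum of its end values. Hence (A3) holds, after enlarging $L$ if necessary, whenever $\pi''(x,\cdot)-\beta$ is a sum of a fixed number of nonnegative monotone functions. One can take $\lambda=1-\beta/(2L)$. This covers two-sided bounds in $L^2(\Omega)$ penalized by (1.1).

**Example 1 (revisited)** Put $F(t):=\beta t+\psi'(t)$. Then $f_x(t)=F(c(x)+t)-F(c(x))$, and the optimality condition reads

$$F(c)=\beta(u_d-\varphi_u)-DR(\varphi_u+c).\tag{3.1}$$

Since $R$ does not depend on $u_d$, every constant function $c$ occurs for a suitable $u_d$.

**THEOREM 3.3.** *Consider Example 1.*

1. *If $\beta>\beta^*(\psi)$, then (A3) holds, and so $Q_k\le(C/k)^k$ for all data.*
2. *If $\beta\le\beta^*(\psi)$, there is a number $c_0$, depending only on $\beta$ and $\psi$, such that $Q_k\ge1$ for all $k$ whenever $c_0$ belongs to the essential range of $c$.*

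*Proof.* Let $\Phi(a,b)$ be the expression under the supremum in (1.3). Then

$$\frac{F(b)-F(a)}{b-a}-F'(a)-F'(b)=\Phi(a,b)-\beta.\tag{3.2}$$

In the first case, (A3) follows for sufficiently large $L$ with $\lambda=1-(\beta-\beta^*)/(2L)$.

For the second case, note that $\Phi$ extends continuously to $\{a\le b\}$ with $\Phi(a,a)\le0$. Being of bounded variation, $\psi''$ has limits $\ell_\pm\ge0$ at $\pm\infty$. If $|a|+|b|\to\infty$, the mean of $\psi''$ over $[a,b]$ is asymptotically at most the largest of those limits $\ell_\pm$ which are approached by an end point. Hence $\limsup\Phi\le0$ at infinity.

The positive supremum $\beta^*$ is therefore attained, and by connectedness $\Phi(a,b)=\beta$ for some $a<b$. By (3.2) there is $c_0\in(a,b)$ with

$$F(c_0)=F(a)+F'(a)(b-a)=F(b)-F'(b)(b-a).$$

Newton's method for $F(t)=F(c_0)$ interchanges $a$ and $b$. Starting at the point closer to $c_0$, the error never falls below its initial value. The $k$-th iterate depends continuously on the root, so $\rho_k(0)\ge1$, and Theorem 2.2 applies. □

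Both cases occur for common penalty functions. If $\psi''$ is increasing, as for (1.1), then $\beta^*(\psi)=0$. If $\psi'$ is bounded and not constant, then $\beta^*(\psi)>0$, because $\Phi(-s,s)\le0$ for all $s>0$ would contradict the integrability of $\psi''$. A smoothed exact penalty $\kappa\epsilon\,\psi(t/\epsilon)$, for instance with $\psi(t)=\ln(1+e^t)$, thus has the threshold $(\kappa/\epsilon)\beta^*(\psi)$. This exceeds every given $\beta$ as $\kappa/\epsilon\to\infty$.

## 4. The logarithmic-quadratic penalty function

For (1.1) the scalar iteration can be solved explicitly.

**THEOREM 4.1.** *Consider Example 1 with $\psi=\psi_{(\kappa,\epsilon)}$, and put $\nu=\epsilon\sqrt{\beta/\kappa}$. Then*

$$Q_k\le2(1+\nu)^{-2^{k-2}},\qquad k\ge3.\tag{4.1}$$

*If $\nu<1$ and $\sqrt{\kappa/\beta}$ belongs to the essential range of $\varphi_u-\bar u$, then*

$$Q_k\ge\Big(\frac{1-\nu}{1+\nu}\Big)^{2^k},\qquad k\ge1.\tag{4.2}$$

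*Proof.* We use the scaled slack $s=\sqrt{\beta/\kappa}\,(\varphi_u(x)-u)$, whose value at the solution is denoted by $\bar s$. The scalar equation becomes $g(s)=g(\bar s)$, where $g(s)=s-1/s$ for $s\ge\nu$ and $g$ is continued by its tangent for $s<\nu$. Let $S$ be its Newton map.

Since $g$ is increasing and concave, $S\le\bar s$ everywhere and $S(s)\ge s$ for $s\le\bar s$. Moreover, $S$ is constant on $(-\infty,\nu]$. If $\bar s\le\nu$, then $S=\bar s$ on this half-line, so two steps give the root. For $s,\bar s\ge\nu$ a direct calculation gives

$$1-\frac{S(s)}{\bar s}=\frac{(1-s/\bar s)^2}{1+s^2},\qquad 1+S(s)\bar s=\frac{(1+s\bar s)^2}{1+s^2}.\tag{4.3}$$

Thus a Newton step squares $(1+s\bar s)/(1-s/\bar s)$, in analogy with the classical conjugacy of Schröder and Cayley for quadratic equations.

First let $\nu\le s_0<\bar s$ and $s_i=S^i(s_0)$. Put $a=s_0/\bar s$, $b=s_0\bar s$, $w=(1+b)/(1-a)$ and $m=2^k$, where $k\ge1$. From

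$$\frac{1+s\bar s}{1-s/\bar s}+\bar s^2=\frac{\bar s(1+\bar s^2)}{\bar s-s}\qquad\text{and}\qquad\frac{w-1}{w+\bar s^2}=a$$

we obtain

$$\frac{\bar s-s_0}{\bar s-s_k}=\frac{w^m+\bar s^2}{w+\bar s^2}=1+a(m-1)+a\sum_{j=2}^m\binom mj(w-1)^{j-1}.\tag{4.4}$$

For $\bar s=1$ and $s_0=\nu$, the middle expression is at most $w^m$, where $w=(1+\nu)/(1-\nu)$. Continuity in $\bar s$ and Theorem 2.2 now give (4.2).

In general we have $w-1\ge a+b$ and $a(a+b)^{2l-1}\ge(ab)^l\ge\nu^{2l}$ for $l\ge1$. Keeping only the terms with even $j$ in (4.4), we find

$$\frac{\bar s-s_0}{\bar s-s_k}\ge\sum_{l\ge0}\binom m{2l}\nu^{2l}\ge\tfrac12(1+\nu)^m.\tag{4.5}$$

Next let $\bar s\ge\nu$ and let $s_0$ be arbitrary. Then $\max\{s_1,\nu\}\le s_2\le\bar s$, and we claim that $\bar s-s_2\le|s_0-\bar s|$. For $s_0\le\bar s$ this holds because the iterates increase. For $\bar s<s_0\le2\bar s$ it follows from (4.3), and for $s_0>2\bar s$ it follows from $s_2>0$. Applying (4.5) from $s_2$ onwards, we see that all exact orbits obey the bound in (4.1).

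It remains to treat perturbed orbits. If (4.1) fails, Theorem 2.2 provides a sequence of $\eta$-orbits with $\eta\to0$, with varying roots $\bar s$ and initial errors $D=|s_0-\bar s|$, such that $|s_k-\bar s|/D$ converges to a number above the bound. By (2.4), the ratios $|s_i-\bar s|/D$, $i\le k$, stay away from $0$. Since $S\le\bar s$, we eventually have $s_i<\bar s$ for $1\le i\le k$. After passing to a subsequence, one of three cases holds.

- If $\bar s\le\nu$, then $S(s_1)=\bar s$. So $|s_2-\bar s|\le\eta D$, a contradiction.
- If $\bar s\ge\nu$ stays bounded, the maps $S$ have a common Lipschitz modulus, because $|S'(s)|\le2Ks^{-3}|s-\bar s|$ for $s>\nu$. The orbits then differ from exact ones by $O(\eta D)$, a contradiction.
- If $\bar s\to\infty$, we use that $S(s)\ge s+(\bar s-s)/K\ge\bar s/K$ on $[\nu,\bar s]$. This gives $s_2\ge\bar s/K-\eta D$. As $(\bar s-s_2)/D$ stays away from $0$, we get $D=O(\bar s)$, and hence $s_2\to\infty$. By (4.3), $\bar s-S(s_2)\le(\bar s-s_2)/(1+s_2^2)=o(D)$. So $|s_3-\bar s|=o(D)$, again a contradiction. □

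The condition for (4.2) holds, for instance, if the slack $\varphi_u-\bar u$ is continuous and takes values on both sides of $\sqrt{\kappa/\beta}$. For $\nu\le\frac12$, the two estimates imply those stated in the introduction. When both apply and $0<\tau\le\frac12$, the smallest $k$ with $Q_k\le\tau$ is

$$k=\tfrac12\log_2\frac{\kappa}{\beta\epsilon^2}+\log_2\ln\frac1\tau+O(1),$$

with an absolute constant in the last term. One smoothed step achieves any such local reduction [3, Theorem 5.5 and the subsequent example], so this formula measures what it saves. The first term is a delay before fast convergence sets in. It may explain the slow phase in [3, Table 2], although we have not repeated that computation.

## 5. Newton's method with line search

Algorithm 1 of [3] computes the Newton direction $h^n$ at $u^n$ and sets $u^{n+1}=u^n+\sigma_nh^n$. Here $\sigma_n$ is the largest number in $\{1,\frac12,\frac14,\dots\}$ with

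$$J(u^n+\sigma_nh^n)\le J(u^n)+\gamma\sigma_n\langle DJ(u^n),h^n\rangle.\tag{5.1}$$

We fix $0<\gamma<\frac12$ and write $e_n=u^n-\bar u$. The gradient $DJ$ has Lipschitz modulus $2L$, and $\langle DJ(u^n),h^n\rangle\le-\beta\|h^n\|^2$. Hence (5.1) holds for all step sizes up to $1/(2K)$, and $\sigma_n\ge1/(4K)$. Summing (5.1) shows that $h^n\to0$. Thus $DJ(u^n)\to0$ and $\|e_n\|\to0$.

We now strengthen the compactness assumption.

**(A4)** For some $\alpha\in(0,1)$, the operators $D^2R(u):L^2(\Omega)\to C^{0,\alpha}(\overline\Omega)$ are bounded uniformly in $u$.

**Example 1 (revisited)** Let $d\in\{2,3\}$. By Jerison and Kenig [7], there is $q\in(3,6]$ such that $G:W^{-1,q}(\Omega)\to W_0^{1,q}(\Omega)$ is bounded. Since $L^2\subset W^{-1,q}$ and $W_0^{1,q}\subset C^{0,1-d/q}$, (A4) follows from (1.2).

Under (A4), equation (2.2) can be written as

$$T(e)=N(e)+\frac{p(e)}{f'(e)},\qquad p(e):=r(e)-D^2R(u)T(e),\qquad\|p(e)\|_{C^{0,\alpha}}\le C\|e\|.\tag{5.2}$$

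The estimate follows from (2.3) and $DR(u)-DR(\bar u)=\int_0^1D^2R(\bar u+\tau e)e\,d\tau$.

**LEMMA 5.1.** *There is some $\varepsilon_0>0$ such that the full step is accepted at $\bar u+e$ whenever $\|e\|\le\varepsilon_0$ and $\|\mu(e)\|\le\varepsilon_0\|e\|$.*

*Proof.* Let $\|e\|\to0$ and $\|\mu(e)\|=o(\|e\|)$, and put $H=D^2J(\bar u)$. By (2.3), $\|T(e)\|=o(\|e\|)$. Since $|f_x(t)-f_x'(0)t|\le L\mu(t)$, we have $DJ(\bar u+\tau e)=\tau He+o(\|e\|)$ uniformly for $\tau\in[0,1]$. Therefore

$$J(\bar u+T(e))-J(\bar u+e)=-\tfrac12\langle He,e\rangle+o(\|e\|^2),$$

$$\langle DJ(\bar u+e),T(e)-e\rangle=-\langle He,e\rangle+o(\|e\|^2).$$

The assertion follows from $H\ge\beta I$ and $\gamma<\frac12$. □

**THEOREM 5.2.** *Assume (A1)–(A4) and $u^0-\bar u\in L^\infty(\Omega)$. Then $\|e_n\|_{L^\infty}\to0$, the full step is accepted for all large $n$, and $u^n\to\bar u$ q-superlinearly in $L^2(\Omega)$.*

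*Proof.* Put $p_n=p(e_n)$ and $\eta_l=\sup_{n\ge l}\|p_n\|_{L^\infty}$, so that $\eta_l\to0$. For almost every $x$, the numbers $t_n=e_n(x)$ satisfy

$$t_{n+1}=t_n-\sigma_n\frac{f_x(t_n)-p_n(x)}{f_x'(t_n)}.$$

Choose $M$ with $(\beta M)^{-1}\le\min\{\frac12,\lambda^{-1/2}-1\}$, and let $i\ge l$. If $|t_i|>M\eta_l$, then step $i$ has the form required in Lemma 3.1, with step size

$$\sigma_i\big(1-p_i(x)/f_x(t_i)\big)\in[1/(8K),\lambda^{-1/2}].$$

If $|t_i|\le M\eta_l$, then $|t_{i+1}|\le(KM+\beta^{-1})\eta_l$.

Given $n\ge l$, we apply Lemma 3.1 after the last index $i\in[l,n)$ of the second kind, or from $l$ onwards if there is none. This gives

$$\|e_n\|_{L^\infty}\le C_0\vartheta^{n-l}\|e_l\|_{L^\infty}+C_0(KM+\beta^{-1})\eta_l.$$

The case $l=0$ shows that all $e_n$ are bounded. Letting $n\to\infty$ and then $l\to\infty$, we obtain $\|e_n\|_{L^\infty}\to0$. Hence $\|\mu(e_n)\|=o(\|e_n\|)$, and the remaining assertions follow from Lemma 5.1 and (2.3). □

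**COROLLARY 5.3.** *In Example 1 let $d\in\{2,3\}$, $\psi=\psi_{(\kappa,\epsilon)}$ and $u_d-\varphi_u\in L^\infty(\Omega)$. If the first step is taken with $\sigma_0=1$ and the line search is used afterwards, the iterates converge q-superlinearly for every $u^0\in L^2(\Omega)$.*

*Proof.* The function $DR(0)$ lies in $G(L^2(\Omega))$ and is therefore bounded. By (A4), $DR(\bar u)$ is bounded, and by (3.1) so is $c$. Since $\int(1+|\tau|)|\psi'''(\tau)|\,d\tau<\infty$, (2.1) shows that $N_x(t)$ is bounded uniformly in $x$ and $t$. Thus $e_1=T(e_0)$ is bounded by (5.2), and Theorem 5.2 applies. □

Below the threshold, the line search does not restore superlinear convergence.

**THEOREM 5.4.** *In Example 1 let $d\in\{2,3\}$ and $\beta<\beta^*(\psi)$. There is a nonempty open interval $I$, depending only on $\beta$ and $\psi$, with the following property. Suppose that $c$ is Hölder continuous near some $x^*\in\Omega$ and $c(x^*)\in I$. Then every $L^2$-neighborhood of $\bar u$ contains a point $u^0$ with $u^0-\bar u\in L^\infty(\Omega)$ for which all full steps are accepted and*

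$$\liminf_{n\to\infty}\|u^n-\bar u\|^{1/n}>0.$$

By (3.1), the hypothesis on $c$ holds for suitable $u_d$.

*Proof.* We place the initial error on small balls $A_j$ and adjust it so that the error on $A_j$ has a fixed small size at step $j$.

By (3.2) there are $a<b$ for which

$$I:=\{s:\ F(a)+F'(a)(b-a)<F(s)<F(b)-F'(b)(b-a)\}$$

is a nonempty open subinterval of $(a,b)$. Put $t_-=a-c(x^*)<0$ and $t_+=b-c(x^*)>0$. We can choose a ball $U\subset\Omega$ around $x^*$ on which $c$ is Hölder continuous, and a number $0<\delta<\min\{t_+,1/(8K^2),\varepsilon_0/4\}$, such that

$$N_x(t_-)>t_++\delta,\qquad N_x(t_+)<t_--\delta,\qquad x\in U.\tag{5.3}$$

After decreasing $\alpha$, we may assume that $c\in C^{0,\alpha}(U)$. Since $\psi'''$ is integrable, (2.1) gives $N_x(t)=o(|t|)$ as $|t|\to\infty$, uniformly on $U$. Hence there is $B\ge\max\{|t_-|,t_+\}$ such that

$$|N_x(t)|+\delta\le B\quad(x\in U,\ |t|\le B),\qquad|N_x(t)|+\delta\le2\delta\quad(x\in\Omega,\ |t|\le2\delta).\tag{5.4}$$

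The second inequality follows from (2.1) and $4K\delta\le1$.

For small $\theta>0$ take disjoint balls $A_j\subset U$, $j\ge0$, with centers $x_j$ and radii $\theta^{j+1}$, and let $A$ be their union. For $w\in W:=[t_-,t_+]^{\mathbb N_0}$ put

$$e_0=\sum_jw_j1_{A_j},\qquad e_n=T^n(e_0),\qquad p_n=p(e_n).$$

We claim that for small $\theta$, and for all $w$ and $n$,

$$|e_n|\le B\ \text{ on }A,\qquad|e_n|\le2\delta\ \text{ outside }A,\qquad\|e_n\|\le2K^2B|A|^{1/2}.\tag{5.5}$$

This is true for $n=0$. For small $\theta$, the last bound implies

$$\|p_n\|_{C^{0,\alpha}}\le\beta\delta,\qquad\|r(e_n)\|\le\tfrac\beta4\|e_n\|,\qquad\|e_n\|\le\varepsilon_0.\tag{5.6}$$

The pointwise bounds for $e_{n+1}$ then follow from (5.2) and (5.4). By (2.3),

$$\|e_{n+1}\|\le K^2\big(2\delta\|e_n\|+B|A|^{1/2}\big)+\tfrac14\|e_n\|\le\tfrac12\|e_n\|+K^2B|A|^{1/2},$$

which completes the induction. On $U$ we use the representatives of $e_n$ defined pointwise by (5.2).

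Next we choose $w$. Let $P$ be the projection of $\mathbb R$ onto $[t_-,t_+]$, and let $\Theta_j(w)$ be the term $\xi_j$ of the recursion

$$\xi_0=w_j,\qquad\xi_{n+1}=P\Big(N_{x_j}(\xi_n)+\frac{p_n(x_j)}{f'_{x_j}(\xi_n)}\Big).$$

By (5.3) and (5.6), each step of this recursion interchanges $t_-$ and $t_+$.

The operators $D^2J(u)$ depend strongly continuously on $u$ and have uniformly bounded inverses. Hence $T$ and $p$ are continuous on $L^2(\Omega)$. By (5.2) and the Arzelà–Ascoli theorem, $p$ is also continuous with values in $C(\overline\Omega)$. So each $\Theta_j$ is continuous on $W$ in the product topology. By the Schauder–Tychonoff theorem, the map

$$w\mapsto\Big(P\big(w_j-(-1)^j(\Theta_j(w)-\delta)\big)\Big)_{j\ge0}$$

has a fixed point $w\in W$.

This map moves every coordinate which equals $t_-$ or $t_+$. Thus all coordinates of the fixed point are interior, and $\Theta_j(w)=\delta$ for all $j$. A recursion which reaches an end point remains at the end points. The projection has therefore not acted up to step $j$, and $e_j(x_j)=\delta$.

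On $U\times[-B,B]$, the maps $(x,t)\mapsto N_x(t)+p_n(x)/f_x'(t)$ are $\alpha$-Hölder in $x$ and Lipschitz in $t$, with a constant $\Lambda\ge1$ independent of $n$ and $\theta$. Since $e_0$ is constant on $A_j$, induction gives

$$|e_j(x)-\delta|\le(2\Lambda)^j\theta^{\alpha(j+1)}\le\delta/2,\qquad x\in A_j,\ j\ge0,$$

if $\theta$ is small. Consequently

$$\|e_n\|\ge\tfrac\delta2|A_n|^{1/2}=\tfrac\delta2|A_0|^{1/2}\theta^{dn/2}.\tag{5.7}$$

By (5.4) we also have $|e_n|\le2\delta$ outside $\bigcup_{j>n}A_j$, and this union has measure at most $2\theta|A_n|$. Using (5.7), we obtain for small $\theta$

$$\|\mu(e_n)\|\le\big(2\delta+2B\delta^{-1}\sqrt{2\theta}\big)\|e_n\|\le\varepsilon_0\|e_n\|.$$

By Lemma 5.1, the line search accepts all these full steps. The assertion follows from (5.7), since $\|e_0\|\to0$ as $\theta\to0$. □

Theorems 5.2 and 5.4 do not cover the line search method in the case $\beta=\beta^*(\psi)$. We finally show that the boundedness of the initial error cannot be omitted from Theorem 5.2, even for the function (1.1).

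**Example 2** Let $\Omega=(0,1)$, $R=0$ and $\pi(x,t)=\frac12(t-\frac83)^2+\psi_{(1,\epsilon)}(t)$ with $\epsilon\le\frac13$. In the notation of section 4 we have $s=-u$ and $\bar s=\frac13$. By (4.3), $S(1)=-\frac13$, and $-3\le S\le\frac13$ on $[1,\infty)$. The half step $s\mapsto\frac12(s+S(s))$ therefore maps $s_0:=1$ to $\bar s$. By the intermediate value theorem, there are points $s_{j+1}\in[s_j,5s_j]$ which it maps to $s_j$.

Start with $s=s_j$ on disjoint sets of measure $\theta^{j+1}$, $j\ge0$, and with $s=\bar s$ elsewhere. For small $\theta$ this function lies in $L^2(\Omega)$. After subtraction of $J(\bar u)$, the sets with $j\ge1$ contribute only $O(\theta^2)$ to both sides of (5.1).

The contribution of the first set is determined by $E(s)=\int_{\bar s}^s(g(\tau)-g(\bar s))\,d\tau$. We have $E'(1)=\frac83$, and the concavity of $g$ gives $E(-\frac13)\ge E(1)\ge\frac89$. For small $\theta$ the full step is thus rejected. The half step is accepted, because $E(1)-\frac{16}9\gamma>0$.

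The new iterate has the same form as the old one, with all measures multiplied by $\theta$, and this scaling does not affect (5.1). Hence $\sigma_n=\frac12$ and $\|e_n\|=\theta^{n/2}\|e_0\|$ for all $n$. Here the linear convergence is caused by the line search: as in Corollary 5.3, one undamped step would remove it.

## REFERENCES

[1] A. Alphonse, P. Dvurechensky, C. Sirotenko, *Skip the Hessian, keep the rates: globalized semismooth Newton with lazy Hessian updates*, arXiv:2602.08069, 2026.

[2] W. A. Coppel, *The solution of equations by iteration*, Proc. Cambridge Philos. Soc., 51 (1955), pp. 41–43.

[3] H. Gfrerer, *Generalized penalty methods for a class of convex optimization problems with pointwise inequality constraints*, NuMa-Report 2009-06, Johannes Kepler University Linz, 2009.

[4] A. Griewank, *The local convergence of Broyden-like methods on Lipschitzian problems in Hilbert spaces*, SIAM J. Numer. Anal., 24 (1987), pp. 684–705.

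[5] M. Hintermüller, K. Ito, K. Kunisch, *The primal-dual active set strategy as a semismooth Newton method*, SIAM J. Optim., 13 (2003), pp. 865–888.

[6] M. Hintermüller, K. Kunisch, *PDE-constrained optimization subject to pointwise constraints on the control, the state, and its derivative*, SIAM J. Optim., 20 (2009), pp. 1133–1156.

[7] D. Jerison, C. E. Kenig, *The inhomogeneous Dirichlet problem in Lipschitz domains*, J. Funct. Anal., 130 (1995), pp. 161–219.

[8] W. Kahan, *No period two implies convergence, or why use tangents when secants will do?*, Memorandum UCB/ERL M79/61, University of California, Berkeley, 1979.

[9] C. T. Kelley, E. W. Sachs, *Multilevel algorithms for constrained compact fixed point problems*, SIAM J. Sci. Comput., 15 (1994), pp. 645–667.

[10] B. Pötzl, A. Schiela, P. Jaap, *Second order semi-smooth proximal Newton methods in Hilbert spaces*, arXiv:2103.14344, 2021.

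[11] A. Schiela, M. Weiser, *Superlinear convergence of the control reduced interior point method for PDE constrained optimization*, Comput. Optim. Appl., 39 (2008), pp. 369–393.

[12] L. Thorlund-Petersen, *Global convergence of Newton's method on an interval*, Math. Methods Oper. Res., 59 (2004), pp. 91–110.

[13] M. Ulbrich, *Semismooth Newton methods for operator equations in function spaces*, SIAM J. Optim., 13 (2003), pp. 805–841.

[14] M. Ulbrich, S. Ulbrich, *Superlinear convergence of affine-scaling interior-point Newton methods for infinite-dimensional nonlinear problems with pointwise bounds*, SIAM J. Control Optim., 38 (2000), pp. 1938–1984.

[15] M. Ulbrich, S. Ulbrich, *Primal-dual interior-point methods for PDE-constrained optimization*, Math. Program., 117 (2009), pp. 435–485.

[16] R. Winther, *Some superlinear convergence results for the conjugate gradient method*, SIAM J. Numer. Anal., 17 (1980), pp. 14–17.
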